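\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\av}{av}
\date{}

\begin{document}
\begin{flushleft}
{\Large\bf Balance limits suppression of mean-field chaos by common input of any waveform: sharp orders near onset and at large gain}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

In a balanced network, inhibition cancels most of an input shared by all neurons. Engelken et al.\ found that a common sinusoid therefore needs an amplitude of order $\sqrt N$ to suppress chaos among $N$ neurons. We ask how much a better waveform can save. We use their non-stationary mean-field theory for one threshold-linear population, take the balance sufficiently tight for the given gain $g$, and allow all measurable waveforms. At both ends of the chaotic phase we determine, up to constant factors, the least modulation depth $a^{\rm crit}$, measured relative to the static input $\sqrt N I_0$. Near the transition, $a^{\rm crit}\asymp g-\sqrt2$, and a fast square wave attains this order. At large gain, $1-a^{\rm crit}\asymp g^{-2}(\log g)^{(\sqrt5-2)/2}$, and a nested pulse train attains this order. At intermediate gains we prove only that a strictly positive input suffices.

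\section*{Introduction}

Random rate networks become chaotic when their coupling is strong~\cite{scs}, and external input can make their response reliable again~\cite{molgedey,rajan,schuecker}. In the balanced state~\cite{vvs}, strong inhibitory feedback opposes the input. For threshold-linear neurons, this state becomes chaotic at the gain $g_c=\sqrt2$~\cite{kadmon,harish}.

Engelken, Ingrosso, Khajeh, Goedeke and Abbott~\cite{source} developed a non-stationary dynamic mean-field theory (DMFT) for balanced networks with common input. From numerical solutions, simulations and limiting approximations, they found that the critical amplitude of a sinusoid grows like $\sqrt N$. In their quasi-static approximation, slow input works only by silencing the network, and at large gain no slow sinusoid works at all. At a higher frequency, however, their critical amplitude becomes small near $g_c$. The time course of the input thus matters a great deal, and results for sinusoids or Ornstein--Uhlenbeck noise do not tell us what the best common input can achieve.

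Later studies treat other questions. Takasu and Aoyagi~\cite{takasu} found a minimal fraction of neurons that must be driven. Culp and Nicola~\cite{culp} showed that common input can synchronize networks whose weights have zero row sums. Mean-field theory has also been extended to the full Lyapunov spectrum~\cite{clark}. We know of no earlier bound for the model of~\cite{source} that holds for all waveforms.

We prove such bounds near $g_c$ and at large $g$, and construct inputs that match them up to constant factors. In both regimes, no waveform removes the factor $\sqrt N$. The lower bounds do not assume that the input or the response is periodic or stationary. All results concern the DMFT equations of~\cite{source} with sufficiently tight balance. Proofs are given in Materials and Methods.

\section*{Results}

With time in units of the synaptic time constant, the network is
\[
\dot h_i=-h_i+\sum_jJ_{ij}\phi(h_j)+\sqrt NI_0+\delta I(t),\qquad \phi(h)=\max(h,0).
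\]
The $J_{ij}$ are independent Gaussians with mean $-J_0/\sqrt N$ and variance $g^2/N$, and $I_0,J_0>0$. Put $\kappa=\sqrt NJ_0$, which measures the tightness of balance, and $r(t)=(\sqrt NI_0+\delta I(t))/\kappa$. The DMFT describes a typical current $h=m+x$ by
\begin{equation}\label{dmft}
\dot m=-m+\kappa(r-\nu),\qquad \dot x=-x+\eta,\qquad \nu(t)=\E\,\phi(h_t).
\end{equation}
Here $\eta$ is a centered Gaussian process with covariance $q(t,s)=g^2\E\,\phi(h_t)\phi(h_s)$. An initial condition consists of a real $m(0)$ and a centered Gaussian $x(0)$ of positive variance, independent of $\eta$. The covariance of an infinitesimal perturbation obeys
\begin{equation}\label{tangent}
(\partial_t+1)(\partial_s+1)k=q'k,\qquad q'(t,s)=g^2\,\PP(h_t>0,\ h_s>0),
\end{equation}
with $k(t,0)=k(0,t)=e^{-t}$. The largest Lyapunov exponent is defined in~\cite{source} as the limit of $(2t)^{-1}\log k(t,t)$. For a general waveform this limit need not exist, so we write $\underline\lambda$ and $\overline\lambda$ for the lower and upper limits.

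An \emph{input} is any bounded measurable $r$. Its \emph{depth} is $a=\sup|\delta I|/(\sqrt NI_0)$. If $\inf r>0$, its \emph{contrast} is $\sup r/\inf r$. We do not require $\delta I$ to have zero time average. Multiplying $r,m,x$ by one positive constant leaves $k$ unchanged, so a depth budget $a<1$ is equivalent to a contrast budget $(1+a)/(1-a)$.

Let $a^{\rm crit}(g)$ be the infimum of all $a$ such that, for arbitrarily large $\kappa$, some input of depth at most $a$ and some initial condition give $\underline\lambda\le0$. The input may depend on $\kappa$. Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

\subsection*{Near the transition, the critical depth is linear in the excess gain}

\begin{theorem}\label{onset}
\textup{(a)} Let $g>g_c$ be sufficiently close to $g_c$, and let $\kappa\ge\kappa_0(g)$. Every input of depth at most $c(g-g_c)$ gives $\underline\lambda\ge c(g-g_c)$, from every initial condition.

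\textup{(b)} Fix $A>\pi/\sqrt2$. For $g>g_c$ sufficiently close to $g_c$, there is a zero-mean square wave $\delta I$ of depth $A(g-g_c)$ that gives $\overline\lambda<0$ for all $\kappa\ge\kappa_0(g,A)$ and all initial conditions.

Hence $a^{\rm crit}(g)\asymp g-g_c$ as $g\downarrow g_c$.
\end{theorem}

The best possible amplitude is therefore of order $(g-g_c)\sqrt NI_0$. For comparison, the quasi-static threshold in~\cite{source} tends to $\sqrt NI_0$ for common input, and is of order $\sqrt{g-g_c}$ for independent input.

The square wave switches neurons near threshold on and off. This lowers the coactivation probability in Eq~\eqref{tangent} at first order in the depth, while the activity itself is affected, on average, only at second order. For the lower bound we must exclude that the slow, nearly critical modes amplify some weaker input. We split the state into a small linear response and a remainder, and show that the remainder moves too slowly to decorrelate the set of active neurons.

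\subsection*{At large gain, the critical contrast has an irrational exponent}

\begin{theorem}\label{large}
Let $R_g=g^2(\log g)^{-(\sqrt5-2)/2}$. Parts \textup{(a)} and \textup{(b)} hold for all sufficiently large $g$ and all $\kappa\ge\kappa_0(g)$.

\textup{(a)} Every positive input of contrast at most $cR_g$ gives $\underline\lambda\ge1$, from every initial condition.

\textup{(b)} From every initial condition, a positive input of contrast at most $CR_g$ gives $\overline\lambda\le\log2-1<0$. It consists of a constant stretch, one preparatory pulse, and then a piecewise constant waveform of period $1$. Only the length of the constant stretch depends on $\kappa$ and on the initial condition.

\textup{(c)} For every $g>g_c$, the conclusion of \textup{(b)} holds for $\kappa\ge\kappa_0(g)$ with some finite contrast depending only on $g$.

Hence $a^{\rm crit}(g)<1$ for all $g>g_c$, and $1-a^{\rm crit}(g)\asymp g^{-2}(\log g)^{(\sqrt5-2)/2}$ as $g\to\infty$.
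\end{theorem}

Thus the input never has to turn negative, even at gains where the quasi-static threshold of~\cite{source} is infinite.

The following picture motivates the construction. One brief strong pulse per period restores the variance of the currents and leaves perturbations little time to grow. Between these pulses, the active neurons lie $b\asymp\sqrt{\log g}$ standard deviations above the mean. Turning the state by an angle $1/b$ replaces a fixed fraction of them. If this happens $n$ times per period, the network tolerates a background rate $n$ times higher.

Weak extra pulses can turn the state, but they also amplify perturbations, unless the neurons they recruit are replaced in turn by a coarser train of pulses. Suppose $b'^{\alpha}$ turns of size $1/b'$ are available. During each one, about $b'^2$ pulse heights act almost independently. This gives $n=b'^{\alpha+2}$ turns of size $1/b$, at an amplification cost $n(b'/b)^2$. Bounded cost and $n=b^\alpha$ require $\alpha^2+2\alpha=4$, so $\alpha=\sqrt5-1$. Lemma~\ref{path} shows that no other arrangement does better.

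\section*{Discussion}

Near onset and at large gain, the $\sqrt N$ obstruction found in~\cite{source} holds for every waveform. Shaping the input changes the dependence on $g$, and Theorems~\ref{onset} and~\ref{large} give the limit of that improvement. Both lower bounds use the input only through the range of the population rate $\nu$. They therefore also apply, as bounds on that range, to feedback control of the mean current.

Stabilization by fast forcing is a classical idea~\cite{meerkov}. Schuecker et al.~\cite{schuecker} showed that temporal variation of the Jacobian contributes to chaos suppression by independent noise. Our constructions produce such variation with a single scalar signal.

Several questions remain. We prove no lower bound at intermediate gains, such as the value $g=2$ simulated in~\cite{source}. We do not find the optimal constants, and the nested train is an asymptotic construction whose logarithmic advantage matters only at very large gain. Finally, we do not prove that the mean-field exponent is the limit of the infinite-time exponents of finite networks.

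\section*{Materials and Methods}

\subsection*{Non-stationary mean-field dynamics}

Let $Z$ be a standard Gaussian with density $G$, and let $G_0=G(0)=(2\pi)^{-1/2}$. Define
\[
p(\mu)=\PP(Z+\mu>0),\qquad \psi(\mu)=\E\,\phi(Z+\mu),\qquad F(\mu)=\E\,\phi(Z+\mu)^2 .
\]
Then $\psi'=p$, $F'=2\psi$, $\psi=\mu p+G$ and $F=p+\mu\psi$. For $\theta\ge1$,
\[
G(\theta)/\theta\asymp p(-\theta)\asymp\theta\psi(-\theta)\asymp\theta^2F(-\theta),\qquad \theta\psi(-\theta)\le p(-\theta).
\]
We use Price's theorem~\cite{price} in the following form. If $Z,Z'$ are standard Gaussians with correlation $\rho$, then $\E\,\phi(Z+\mu)\phi(Z'+\mu')$ is convex in $\rho$, with derivative $\PP(Z>-\mu,Z'>-\mu')$.

Norms and inner products are those of $L^2$. Put $\sigma=\|x\|$, $z=x/\sigma$ and $\mu=m/\sigma$, so that $\nu=\sigma\psi(\mu)$. Define $\mu_*$ by $g^2F(\mu_*)=1$, and put $p_*=p(\mu_*)$ and $\psi_*=\psi(\mu_*)$.

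Let $H$ be a separable infinite-dimensional Hilbert space of centered jointly Gaussian variables that contains $x(0)$. Let $U$ be a linear isometry from the square-integrable functions of these variables into $H\cap x(0)^\perp$. Then Eq~\eqref{dmft} is solved by
\begin{equation}\label{ode}
\dot x=-x+gU\phi(m+x),
\end{equation}
together with the equation for $m$. This system is globally Lipschitz. Conversely, every solution has this form: set $U\phi(h_t)=\eta_t/g$ and extend $U$ after adjoining independent Gaussians. The Gram matrices of the Euler approximations do not depend on $U$; they follow the usual covariance recursion for wide networks~\cite{yang}. So the solution is unique in law, and we may choose $U$ freely.

Since $\phi\ge0$, integration of Eq~\eqref{ode} gives
\begin{equation}\label{positive}
\langle x_t,x_s\rangle\ge0,\qquad 0\le\dot\sigma+\sigma\le g\sigma\sqrt{F(\mu)},\qquad
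\sigma_t\ge\langle x_t,U1\rangle=g\int_0^te^{s-t}\nu_s\,ds .
\end{equation}

\begin{lemma}\label{track}
Fix $g$ and $0<r_-\le r_+$. There is $C_*=C_*(g,r_\pm)$ with the following property. If $\kappa\ge C_*$ and $r$ takes values in $[r_-,r_+]$, then after a transient whose length does not depend on the waveform,
\[
r_--C_*/\kappa\le\nu\le r_++C_*/\kappa,\qquad p(\mu)\ge1/C_*,\qquad \sigma\le C_*,\qquad |\dot\nu-\kappa p(\mu)(r-\nu)|\le C_* .
\]
Moreover, $g\liminf\nu\le\liminf\sigma\le\limsup\sigma\le\limsup\nu/\psi_*$.
\end{lemma}

\begin{proof}
Differentiating $\nu=\sigma\psi(m/\sigma)$ gives
\[
\dot\nu=\kappa p(r-\nu)-\nu+G(\mu)(\dot\sigma+\sigma).
\]
The last term lies between $0$ and $g\nu G\sqrt F/\psi$. The function $G\sqrt F/\psi$ tends to $0$ at $\pm\infty$, so $gG\sqrt F/\psi\le\frac12+C_gp$ for some $C_g$. Thus $\dot\nu\le-\nu/2$ whenever $\nu\ge r_+/(1-C_g/\kappa)$. This bounds $\nu$ from above. The bounds on $\sigma$ follow from Eq~\eqref{positive}, because $g\sqrt{F(\mu)}<1$ when $\nu/\sigma<\psi_*$.

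Next, $\nu/p=\E[h\mid h>0]\le\nu+\sigma$ is eventually at most some $C'(g,r_\pm)$. Hence $p\ge\nu/C'$ and $\dot\nu\ge p\,(\kappa(r_--\nu)-C')$. This gives the remaining bounds. All these differential inequalities are uniform in the waveform, as is the inequality $\dot\nu\ge-\nu$, which holds at all times when $\nu\le r_-$.
\end{proof}

Consequently, for a fixed periodic step function $r>0$, we have $\nu=r+o(1)$ as $\kappa\to\infty$, except on \emph{switching layers} of total length $o(1)$ per period. This holds uniformly after the transient.

\subsection*{Growth of perturbations}

The \emph{cost} of a set $E$ of times is
\[
Q(E)=\iint_{E\times E}q'=g^2\Big\|\int_E\one\{h_t>0\}\,dt\Big\|^2 .
\]
On disjoint sets, $Q$ is superadditive and $\sqrt Q$ is subadditive. The function $K=e^{t+s}k$ solves $K=1+\int_0^t\!\int_0^sq'K$ and increases in each variable.

Part (iii) of the next lemma is a time-dependent substitute for the Schr\"odinger variational principle of~\cite{scs}. It is in the spirit of the averaging bounds for parabolic equations in~\cite{hsv}.

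\begin{lemma}\label{growth}
\textup{(i)} For disjoint intervals $B_j\subset[0,T]$, we have $K(T,T)\ge\prod_j(1+Q(B_j))$.

\textup{(ii)} If $Q([t_0+j,t_0+j+1])\le\frac14$ for all integers $j\ge0$, then $\overline\lambda\le\log2-1$.

\textup{(iii)} Suppose $q'$ is bounded away from $0$ for large $t,s$. Let $\chi$ be even, Lipschitz and compactly supported, with $\int\chi^2=1$. For large $t_0$, and with $q'$ evaluated at $(t+\tau/2,t-\tau/2)$,
\[
2+2\underline\lambda\ge\liminf_{T\to\infty}\frac1T\int_{t_0}^T\!\!\int\Big(2\sqrt{q'}\,\chi(\tau)^2-\frac{\chi'(\tau)^2}{\sqrt{q'}}\Big)d\tau\,dt .
\]
\end{lemma}

\begin{proof}
Iteration expresses $K(T,T)$ as the sum over $n\ge0$ of the integrals of $\prod_{i\le n}q'(t_i,s_i)$ over $t_1<\dots<t_n<T$ and $s_1<\dots<s_n<T$. For (i), keep the configurations whose pairs lie in distinct squares $B_j\times B_j$. For (ii), partition $[0,T]$ into $T+O(1)$ intervals of cost at most $\frac14$. Since $\iint_{B\times B'}q'\le\sqrt{Q(B)Q(B')}$, the series is at most $\prod_j(1-\sqrt{Q(B_j)})^{-2}\le4^{T+O(1)}$.

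For (iii), put $X=\partial_t\log K>0$. The equation $\partial_t\partial_sK=q'K$ gives $\partial_s\log K=q'/X-\partial_s\log X$. Let $j(t,s)=\chi(t-s)\chi_T((t+s)/2)$, where $\chi_T$ equals $1$ on $[t_0,T]$ and falls linearly to $0$ within unit distance. Write $X=\sqrt{q'}e^y$. Integration by parts, the bound $2\cosh y\ge2+y^2$, and minimization over $y$ give
\begin{align*}
\iint j^2(\partial_t+\partial_s)\log K
&=\iint\big[2j^2\sqrt{q'}\cosh y+\partial_s(j^2)\,(y+\log\sqrt{q'})\big]\\
&\ge\iint\Big[2j^2\sqrt{q'}-\frac{(\partial_sj)^2}{\sqrt{q'}}+\partial_s(j^2)\log\sqrt{q'}\Big].
\end{align*}
Terms containing $\chi_T'$ are $O(1)$. The rest of the last term is antisymmetric in $(t,s)$ and integrates to zero. The left side is at most $\log K(T',T')$ with $T'=T+O(1)$. Divide by $T$.
\end{proof}

\subsection*{Near the transition}

Put $\epsilon=g^2p_*-1=-g^2\mu_*\psi_*$. Expanding $g^2F(\mu_*)=1$ gives
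\[
\epsilon\sim(g-g_c)/\sqrt2,\qquad \mu_*=-\pi G_0\epsilon+O(\epsilon^2).
\]
We rescale so that the static input is $r=\psi_*$. We write $\av f=\limsup_T T^{-1}\int_0^Tf$.

\subsubsection*{The critical linear response}

Let $(\mathcal A\zeta)(t)=\int_0^\infty e^{-\tau}\zeta(t-\tau)\,d\tau$. Define $\zeta_n=\mathcal A^n(1-\mathcal A)\zeta$ and $\mathcal S\zeta=(\sum_{n\ge0}\zeta_n^2)^{1/2}$.

\begin{lemma}\label{square}
If $|\zeta|\le B$ and $\zeta$ vanishes for $t<0$, then $\av(\mathcal S\zeta)^3\le CB^3$.
\end{lemma}

\begin{proof}
Since $\sum_n\omega^2(1+\omega^2)^{-n-1}=1$, Plancherel's theorem gives $\int(\mathcal S\zeta)^2=\int\zeta^2$ for square-integrable $\zeta$. By causality, the mean of $(\mathcal S\zeta)^2$ on $[0,T]$ is at most $B^2$.

Fix $I=[t_0,t_0+L]$ and split $\zeta$ at time $t_0-L$. The square function of the recent part has mean square at most $2B^2$ on $I$. For the old part, on $I$ we have $\dot\zeta_n=\zeta_{n-1}-\zeta_n$ with $\zeta_{-1}=0$. Also $|\dot\zeta_n|\le B\int_L^\infty|\pi_n''|$, where $\pi_n(\tau)=e^{-\tau}\tau^n/n!$. Cauchy--Schwarz and the Poisson moments give
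\[
0\le-\frac{d}{dt}\sum_n\zeta_n^2=\sum_n\dot\zeta_n^2\le B^2\int_L^\infty\sum_n\frac{(\pi_n'')^2}{\pi_n}\,d\tau=B^2\int_L^\infty\frac{2\,d\tau}{\tau^2}=\frac{2B^2}L .
\]
So the square function of the old part varies by at most $\sqrt2B$ on $I$. Hence $\mathcal S\zeta$ has mean oscillation at most $CB$ on every interval. By the John--Nirenberg inequality~\cite{jn}, the mean cubed deviation of such a function from its mean, on any interval, is at most $CB^3$. Apply this on $[0,T]$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{onset}(a)}

We choose a small $\gamma>0$, then a small $\delta\in(0,1]$, then $\epsilon$ small, and finally $\kappa$ large. In this proof, $o(1)$ refers to $\epsilon\to0$ and is uniform in the input. Let the depth be at most $\delta\epsilon/2$. By Lemma~\ref{track}, eventually $|\nu/\psi_*-1|\le\delta\epsilon$ and $\frac12\le\sigma\le2$.

Take a unit vector $x_*\in H\cap x(0)^\perp$ and put $h_*=\mu_*+x_*$. Because $g^2F(\mu_*)=1$, we can choose $U$ with $gU\phi(h_*)=x_*$.

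\paragraph{Step 1: the state approaches $x_*$.}
Eq~\eqref{ode} gives
\[
\frac d{dt}\|x-x_*\|^2\le\mathcal D:=g^2\|\phi(h)-\phi(h_*)\|^2-\|x-x_*\|^2 .
\]
The right side is a continuous function of $g,\nu,\sigma$ and $\rho=\langle z,x_*\rangle$. At $g=\sqrt2$ and $\nu=G_0$,
\[
\mathcal D=\sigma^2(2F(\mu)-1)+2\sigma\rho-4\sigma\E\,\phi(z+\mu)\phi(x_*).
\]
By Price's theorem this increases strictly with $\rho$. At $\rho=1$, the expectation is at least $\E(Z+\mu)\phi(Z)=\frac12+\mu G_0$. Since $G_0=\sigma\psi(\mu)$,
\[
\mathcal D\le2\sigma^2\big(F(\mu)-F(0)-\mu F'(\mu)\big)\le0 .
\]
As $F$ is strictly convex, $\mathcal D=0$ only at $\sigma=\rho=1$. By compactness, $\limsup_t\|x-x_*\|=o(1)$. Since $\nu$ and $\sigma$ determine $m$, also $\limsup_t|m-\mu_*|=o(1)$.

\paragraph{Step 2: local coordinates.}
Write $x=e^u(x_*+w)$ with $w\perp x_*$, and $m=e^u(\mu_*+b)$. Put $y=b+w$, which is independent of $h_*$. Let $\Pi$ be the projection onto $x_*^\perp$, and set
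\[
D=\one\{h_*>0\},\qquad \Psi(y)=\phi(h_*+y)-\phi(h_*).
\]
For Gaussian $v,\xi$ that are jointly independent of $h_*$,
\begin{equation}\label{rem}
\Psi(v+\xi)=\Psi(v)+D\xi+\mathcal R,\qquad |\mathcal R|\le|\xi|\,\one\{|h_*|\le|v|+|\xi|\}.
\end{equation}
The density of $h_*$ is bounded, and Gaussian moments are comparable. It follows that
\begin{equation}\label{local}
\begin{gathered}
\dot u=g^2\E\,\phi(h_*)\Psi(y)=g^2\psi_*b+O(\|y\|^3),\qquad \dot w=-(1+\dot u)w+g\Pi U\Psi(y),\\
e^{-u}\nu=\psi_*+p_*b+O(\|y\|^2).
\end{gathered}
\end{equation}

For real $v$, the integral $\int[(\phi(h+v)-\phi(h))^2-v^2\one\{h>0\}]\,dh$ equals $|v|^3/3$ if $v>0$ and $-2|v|^3/3$ if $v<0$. Also $\E|Z|^3=4G_0$. Therefore, for centered $v$ with $\|v\|=o(1)$,
\begin{equation}\label{cubic}
g^2\|\Psi(v)+\mathcal R\|^2\le(1+\epsilon)\|v\|^2-\Big(\frac2{3\pi}-o(1)\Big)\|v\|^3+C\|\xi\|(\|v\|+\|\xi\|)^2 .
\end{equation}
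This cubic term is the threshold singularity that also governs the stationary transition~\cite{kadmon}.

Apply Eqs~\eqref{rem} and~\eqref{cubic} with $v=w$ and $\xi=b$. Since $\E D(\Psi(w)+\mathcal R)=O(\|y\|^2)$ and $|b|\|w\|^2\le b^2+\|w\|^4$,
\[
\frac d{dt}\|w\|^2\le g^2\|\Psi(y)\|^2-(1+2\dot u)\|w\|^2\le\epsilon\|w\|^2-c\|w\|^3+Cb^2 .
\]
By Eq~\eqref{local}, $b=-(\psi_*/p_*)u+O(\delta\epsilon+\|y\|^2)$, and so $\dot u=-(g^2\psi_*^2/p_*)u+O(\delta\epsilon+\|y\|^2)$. With $W=\limsup\|w\|=o(1)$, this gives $\limsup(|u|+|b|)\le C(\delta\epsilon+W^2)$. Hence $cW^3\le\epsilon W^2+C(\epsilon+W^2)^2$, so $W\le C\epsilon^{2/3}$. After some time, which we take as the time origin in Step 3,
\begin{equation}\label{sup}
\|w\|\le C\epsilon^{2/3},\qquad |u|+|b|\le C\delta\epsilon .
\end{equation}

\paragraph{Step 3: apart from its linear response, the state is slow.}
The map $Sv=U(Dv)/\sqrt{p_*}$ is an isometry of $x_*^\perp$ into itself, and its range is orthogonal to $f=g\Pi UD$. Both facts follow from the independence of $v$ and $h_*$. Thus the vectors $S^nf$ are orthogonal. Put $\zeta=u/(g^2\psi_*)$ for $t\ge0$ and $\zeta=0$ before. Define
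\[
\ell=\sum_{n\ge0}(1-\epsilon)^n\zeta_nS^nf,\qquad\text{so that}\qquad \dot\ell+\ell=(1-\epsilon)S\ell+\dot\zeta f\quad(t>0).
\]
Eq~\eqref{sup} gives $\|\ell\|\le C\sqrt\epsilon$. Let $v=w-\ell$, $\xi=b+\ell$ and $Y=\|v\|+\|\xi\|=o(1)$. Lemma~\ref{square} gives
\begin{equation}\label{xi}
\av\|\xi\|^3\le C(\delta\epsilon)^3 .
\end{equation}
By Eqs~\eqref{rem} and~\eqref{local}, $\dot v+v=g\Pi U(\Psi(v)+\mathcal R)+\varrho$, where
\[
\varrho=-\dot uw+(b-\dot\zeta)f+(\sqrt{1+\epsilon}-1+\epsilon)S\ell,\qquad \|\varrho\|\le C\big(\|\xi\|(Y+\epsilon)+Y^3\big).
\]
Eq~\eqref{cubic} and Young's inequality now give
\[
\frac d{dt}\|v\|^2+\|\dot v\|^2=\|\dot v+v\|^2-\|v\|^2
\le\epsilon\|v\|^2-\Big(\frac2{3\pi}-\gamma\Big)\|v\|^3+\gamma\epsilon^3+C_\gamma\|\xi\|^3 .
\]
The maximum of $\epsilon s^2-2s^3/(3\pi)$ over $s\ge0$ is $\pi^2\epsilon^3/3$. Average over time and use Eq~\eqref{xi}, with $\delta$ small:
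\begin{equation}\label{speed}
\av\|\dot v\|^2\le(\pi^2/3+C\gamma)\,\epsilon^3 .
\end{equation}

\paragraph{Step 4: a slow state is unstable.}
We have $q'(t,s)=g^2\E\,p(\mu_*+\min(y_t,y_s))$. Moreover, $\E\min(y_t,y_s)\ge-G_0\|w_t-w_s\|-C\delta\epsilon$, and $2G_0^2=1/\pi$. Taylor expansion and Eq~\eqref{sup} give $q'=1+O(\epsilon^{2/3})$ and
\[
2\sqrt{q'(t,s)}\ge2+\epsilon-\|w_t-w_s\|/\pi-C\delta\epsilon .
\]
By Eqs~\eqref{xi} and~\eqref{speed}, uniformly for $\tau$ in a bounded set,
\[
\av\|w_{t+\tau}-w_t\|\le|\tau|\,(\pi/\sqrt3+C\gamma)\,\epsilon^{3/2}+C\delta\epsilon .
\]
In Lemma~\ref{growth}(iii), take the normalized tent function on $[-L,L]$ with $L=\sqrt{12/\epsilon}$. It has $\int\chi'^2=3/L^2=\epsilon/4$ and $\int|\tau|\chi^2=L/4$. Therefore
\[
2\underline\lambda\ge\epsilon-\frac\epsilon2-\frac\epsilon4-C(\gamma+\delta)\epsilon\ge\frac\epsilon5 .
\]
This proves Theorem~\ref{onset}(a). \qed

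\subsubsection*{Proof of Theorem~\ref{onset}(b)}

Let $a=A(g-g_c)$, so that $a/\epsilon\to\sqrt2A>\pi$. Constants in this proof may depend on $A$. Let $r$ alternate between $\psi_*(1\pm a)$ with equal durations and period $\epsilon^2$. Take $\kappa$ so large that switching layers occupy a fraction at most $\epsilon^2$ of the time, and $|\nu-r|\le\epsilon^2$ outside them.

Suppose $\sigma\ge1+C_1\epsilon^2$ throughout a period. The terms linear in $\pm a$ cancel, so the period average of $g\sqrt{F(\mu)}-1$ is at most $(C-cC_1)\epsilon^2$. This is negative for large $C_1$. Since $\sigma$ changes by $O(\epsilon^2)$ per period, Eq~\eqref{positive} shows that eventually $\frac12\le\sigma\le1+C\epsilon^2$. Consequently $\mu\ge-C\epsilon$ at all late times. In the two phases, outside the layers,
\[
\mu\ge\mu_*\pm2G_0a-C\epsilon^2 .
\]

Let $\Delta(t,s)=\langle x_t,x_s\rangle$, and let $f(\rho)=\E\,\phi(Z+\mu_t)\phi(Z'+\mu_s)$ at correlation $\rho$. By convexity, $f-\rho f'$ decreases on $[0,1]$. Gaussian integration by parts evaluates it at $\rho=1$ and yields
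\[
\frac{q-q'\Delta}{g^2\sigma_t\sigma_s}\ge\max(\mu_t,\mu_s)\,\psi(\min(\mu_t,\mu_s))\ge\psi(-C\epsilon)\max(\mu_t,\mu_s)-C\epsilon^2 .
\]
On a product of two periods, at least one of the two times is in the high phase on three quarters of the area. The average of the maximum is thus at least
\[
\mu_*+G_0a-C\epsilon^2=G_0(a-\pi\epsilon)-O(\epsilon^2)\ge c\epsilon .
\]
Let $\mathcal Lj(t,s)=\int_0^t\!\int_0^se^{t'-t+s'-s}j(t',s')\,ds'dt'$. Its weights, like $\sigma$, vary by a factor $1+O(\epsilon^2)$ per period. Since $\Delta\ge\mathcal Lq$, there are $T$ and $\delta_0>0$ such that
\[
\Delta-\mathcal L(q'\Delta)\ge\delta_0\qquad(t,s\ge T).
\]
As $\Delta$ is bounded, for small $\gamma\in(0,\frac12)$ the function $\bar k=e^{-\gamma(t+s)}\Delta$ satisfies $\bar k-\mathcal L(q'\bar k)\ge\frac12\delta_0e^{-\gamma(t+s)}$ on this quadrant.

On the strips $\min(t,s)\le T$, we have $k\le e^{-t-s+2g\sqrt{ts}}\le C_Te^{-(t+s)/2}$. On the quadrant it follows that
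\[
k\le C_T'e^{-(t+s)/2}+\mathcal L\big(q'k\,\one_{[T,\infty)^2}\big).
\]
Comparison for this positive Volterra operator gives $k\le(2C_T'/\delta_0)\bar k$. Hence $\overline\lambda\le-\gamma$. \qed

\subsection*{Large gain}

Put $\theta_t=-\mu_t$, $\alpha=\sqrt5-1$ and $\beta=1-\alpha/2$. The equation $\alpha^2+2\alpha=4$ gives
\begin{equation}\label{golden}
\alpha\beta/2=\alpha/2-\beta=\alpha-1,\qquad \beta(\alpha+2)=\alpha .
\end{equation}
Let $Z,Z'$ be standard Gaussians at an angle $\omega\le\pi/2$, and let $1\le\theta\le\theta'$. Then
\begin{align}
\PP(Z>\theta,Z'>\theta')&\ge p(-\theta')\,p(-\theta\sin\omega),\label{low}\\
\PP(Z>\theta,Z'>\theta')&\le C\sqrt{p(-\theta)p(-\theta')}\;e^{-(\theta'^2-\theta^2+\theta^2\omega^2)/16}.\label{up}
\end{align}
For Eq~\eqref{low}, condition on $Z'$ and use $\tan(\omega/2)\le\sin\omega$. For Eq~\eqref{up}, divide the probability by $\sqrt{p(-\theta)p(-\theta')}$. The event $Z'>\theta'$ bounds this ratio by $e^{-(\theta'^2-\theta^2)/4}$. The event $Z+Z'>\theta+\theta'$ bounds it by $Ce^{(\theta'-\theta)^2/8-\theta^2\omega^2/8}$. Take the geometric mean.

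\subsubsection*{How often the state can turn}

Let $B$ be a compact interval. Let $X_t$ be a constant multiple of $e^tx_t$ with $1\le\|X_t\|\le A$ on $B$. For $E\subset B$, define the \emph{displacement}
\[
d(E)=\Big\|\int_E\dot X_t\,dt\Big\|=g\Big\|\int_E\|X_t\|\,\phi(z_t-\theta_t)\,dt\Big\| .
\]
It is monotone and subadditive, and $d^2$ is superadditive on disjoint sets. Cut $B$ from left to right into intervals of displacement $\delta$, the last possibly smaller. Call them \emph{$\delta$-pieces}, and let $\mathcal N(\delta)$ be their number. Within one piece, the angle between any two states satisfies $\sin\omega\le\delta$.

\begin{lemma}\label{path}
For $0<\delta\le1$ and $b\ge2$, with constants depending only on $A$,
\[
\mathcal N(\delta)\le C_A(1+Q(B))\,\delta^{-\alpha},\qquad d(\{t\in B:\theta_t\ge b\})\le C_A(1+Q(B))\,b^{-\beta}.
\]
\end{lemma}

\begin{proof}
Constants here may depend on $A$. Write $Q=Q(B)$. The path is Lipschitz and $\alpha>1$, so $M=\sup_{\delta\le1}\delta^\alpha\mathcal N(\delta)$ is finite. Split $B$ into $E_1=\{\theta_t<2\}$ and $E_b=\{b\le\theta_t<2b\}$ for $b=2,4,8,\dots$. Let $V_b(\delta)$ be the sum of $d(I\cap E_b)$ over the $\delta$-pieces $I$. Then
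\begin{equation}\label{count}
\delta(\mathcal N(\delta)-1)\le\sum_bV_b(\delta).
\end{equation}
On $E_1$ we have $\sqrt F\le C\psi$, so $V_1\le Cg\int_B\|X_t\|\psi(\mu_t)\,dt\le Cd(B)\le C$.

Now let $b\ge2$, and let $I$ be an interval with $d(I)\le1/b$. Put $j(y)=g\int_{I\cap E_b}\one\{y>\theta_t\}\,dt$. By Eq~\eqref{low}, $\|j(Z)\|^2\le CQ(I)$. We derive two estimates from this.

First, let $J(y)=\int_{-\infty}^yj$. By Price's theorem, replacing all $z_t$ by one Gaussian can only increase the displacement, so $d(I\cap E_b)\le A\|J(Z)\|$. Since $J$ vanishes below $b$, we have $b\,\E J^2\le\E ZJ^2=2\E Jj$. Therefore
\begin{equation}\label{hardy}
d(I\cap E_b)\le C\sqrt{Q(I)}/b .
\end{equation}
Second, $\sqrt{F(-\theta)}\le Cb^{-1/2}\int_\theta^{2b+1}\sqrt{G}$ for $b\le\theta<2b$. By Cauchy--Schwarz,
\begin{equation}\label{length}
\int_{I\cap E_b}\|\dot X_t\|\,dt\le Cb^{-1/2}\int_b^{2b+1}j\sqrt G\le C\|j(Z)\|\le C\sqrt{Q(I)} .
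\end{equation}

Sum Eq~\eqref{length} over the $1/b$-pieces. Sum Eq~\eqref{hardy} over their common refinement with the $\delta$-pieces, which has at most $\mathcal N(\delta)+\mathcal N(1/b)$ intervals. Cauchy--Schwarz and superadditivity of $Q$ give
\begin{equation}\label{V}
V_b(\delta)\le C\sqrt{QM}\,\min\big(b^{\alpha/2},\ \delta^{-\alpha/2}/b+b^{-\beta}\big).
\end{equation}
Use the first bound for $b\le\delta^{-\beta}$ and the second for larger $b$. By Eq~\eqref{golden}, the dyadic sum is at most $C\sqrt{QM}\,\delta^{1-\alpha}$. Eq~\eqref{count} now gives $M\le C+C\sqrt{QM}$, so $M\le C(1+Q)$. For the second claim, sum Eq~\eqref{V} with $\delta=1$ over the dyadic scales above $b/2$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{large}(a)}

Suppose $\underline\lambda<1$, so that $\log K(T,T)\le4T$ along a sequence $T\to\infty$. Suppose also that eventually $0<\nu_-\le\nu\le\nu_+$, and put $R=\nu_+/\nu_-$. By Lemma~\ref{track}, it suffices to show that $R\ge cR_g$.

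Let $b_0\ge2$ be a large absolute constant. Put $\sigma_0=2\nu_+/\psi(-b_0)$ and $t_i=i\log2$. For large $i$, let $\tau_i$ be the first time at which the nondecreasing function $e^t\sigma_t$ reaches $2^i\sigma_0$.

If $\sigma(t_i)\ge\sigma_0$, then $\tau_i\le t_i$. On $[\tau_{i-1},\tau_i]$ we then have $\sigma\ge\sigma_0/2$, and so $\theta_t\ge b_0$. On this interval $\|X\|$ grows from $1$ to $2$, so the displacement is at least $1$. Lemma~\ref{path} gives $1+Q([\tau_{i-1},\tau_i])\ge cb_0^\beta$, which exceeds $e^{16}$ for large $b_0$.

Among the indices with $t_i\le T$, each of the following therefore occurs at most $T/4+O(1)$ times:
\[
\sigma(t_i)\ge\sigma_0,\qquad Q([t_{i-1},t_i])\ge e^{16},\qquad e^{t_i}\sigma(t_i)\ge e^4\,e^{t_{i-1}}\sigma(t_{i-1}).
\]
The first two counts follow from Lemma~\ref{growth}(i). The third follows because $t+\log\sigma_t$ is nondecreasing and $\sigma$ is bounded. There are more than $T$ indices, so an arbitrarily late interval $B=[t_{i-1},t_i]$ avoids all three events.

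On $B$ we have $\sigma\le2\sigma_0$. Thus $\theta_t\le b$, where $b\ge b_0$ is defined by $\psi(-b)=\psi(-b_0)/(4R)$. By Eq~\eqref{low}, $q'(t,s)\ge cg^2p(-b)$ when $t$ and $s$ lie in the same $1/b$-piece. Lemma~\ref{path} allows at most $Cb^\alpha$ pieces, so their squared lengths sum to at least $cb^{-\alpha}$. Hence
\[
e^{16}\ge Q(B)\ge cg^2p(-b)\,b^{-\alpha}\ge cg^2b^{1-\alpha}/R .
\]
If $R\le g^2$, then $b\le C\sqrt{\log g}$ and $R\ge cR_g$ follows. If $R>g^2$, the conclusion already holds. \qed

\subsubsection*{Proof of Theorem~\ref{large}(b) and (c)}

We choose absolute constants in the following order: $r_+$ large, $c_0$ small, $c_1$ small. Then we take $g$ large, and finally $\kappa$ large. In this proof, $o(1)$ refers to $\kappa\to\infty$, and $c,C$ do not depend on $r_+,c_0,c_1$.

\paragraph{The waveform.}
A \emph{pulse of level $\theta$ and size $1/b$} is an interval of length $1/(gb\sqrt{F(-\theta)})$ on which $r=\psi(-\theta)$. For $b\ge1$ and $0<u\le1$, put $n=n(b,u)=c_0u^2b^\alpha$. We define a train $\mathcal T(b,u)$ in $[0,1]$ recursively.

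If $n\le2$, the train is empty. Otherwise let $b'=2b^\beta$ and $M=\lceil b'^2\rceil$. The train consists of $\mathcal T(b',u/2)$ and a new \emph{generation}, which has one pulse of size $1/b$ in each of $\lceil n\rceil$ equal cells of $[0,1]$. The $i$th pulse has level
\[
\vartheta_i=\big(b'^2+(i\bmod M)\big)^{1/2}\in[b',\sqrt2\,b'].
\]
The condition $n>2$ forces $b>c_0^{-1/\alpha}$. Hence $b'\le b/2$, the recursion terminates, and all levels exceed $\vartheta_{\min}=c_0^{-\beta/\alpha}$.

Let $\bar b=\sqrt{\log g}$. Each period starts with a \emph{charging pulse} of height $r_+$ and length $(e-1)/(gr_+)$, and contains the train $\mathcal T(\bar b,\frac18)$. At all other times,
\[
r=r_-:=c_1\bar b^{\alpha-1}/g^2 .
\]
The number of pulses is at most a power of $\log g$, and each is shorter than $g^{-1/2}$. They can therefore be placed disjointly. All heights lie in $[r_-,r_+]$, so the contrast is $(r_+/c_1)R_g$.

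\paragraph{Preparation and charging.}
Let $x_\circ=U1$, a unit vector. During a pulse of height $r_+$ we use
\[
U\phi(h)=\nu x_\circ+U(\phi(h)-\nu),\qquad \|\phi(h)-\nu\|\le\sigma .
\]
Suppose the pulse has length $s/(gr_+)$ with $s\le2$, and starts at time $0$ with $\sigma\le2$. By Gronwall's inequality, it changes $e^tx_t$ by $sx_\circ$, up to an error $C/r_++o(1)$.

We have $\psi_*\asymp\bar b/g^2$. By Lemma~\ref{track}, a long stretch with $r=r_-$ brings $\sigma$ below $C\bar b^{\alpha-2}$, which tends to $0$ as $g\to\infty$. A preparatory pulse with $s=1$ then gives
\begin{equation}\label{inv}
\|x-x_\circ\|\le0.01 .
\end{equation}
We show that if Eq~\eqref{inv} holds at the start of a period, then it holds at the end and the period has cost at most $\frac14$. Lemma~\ref{growth}(ii) then proves (b).

Label the period $[0,1]$ and put $X_t=e^tx_t$. At the end $t_0$ of the charging pulse, $\|X_{t_0}-e\,x_\circ\|\le0.015$. Let $B=[t_0,t_1]$ be the longest such interval in $[t_0,1]$ with $d(B)\le0.01$. On $B$, we have $\frac12\le\sigma\le3$ and $\|z_t-x_\circ\|\le0.02$.

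Outside switching layers, $\psi(-\theta_t)\asymp r(t)$ on $B$. During a pulse of level $\vartheta$, this gives $\theta_t^2=\vartheta^2+O(1)$. The same holds during the background, with a level $\vartheta\in[\bar b,3\bar b]$. In particular, $\theta_t\ge\vartheta_{\min}/2\ge4$. The layers contribute $o(1)$ to every cost and displacement.

\paragraph{The pulses turn the state.}
During a pulse of size $1/b$ and level $\vartheta\le b$ contained in $B$, the path of $X$ has length at most $C/b$. Let $\hat\theta$ be the supremum of $\theta_t$ in this pulse outside the layers. For two times in the pulse outside the layers, Eq~\eqref{low} gives
\[
\E\,\phi(z_t-\theta_t)\phi(z_s-\theta_s)\ge\vartheta^{-2}\,\PP(z_t,z_s>\hat\theta+1/\vartheta)\ge cF(-\vartheta).
\]
So the pulse has displacement at least $c/b$. By superadditivity, a generation $(b,u)$ ensures that $d([s,t])^2\ge c\,(n(b,u)(t-s)-2)/b^2$ for $[s,t]\subset B$.

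A fixed fraction of this displacement is angular. Outside the layers, Gaussian integration by parts gives
\[
\E\,x_\circ\phi(h_t)=\langle x_\circ,x_t\rangle\,p(\mu_t)\ge0.9\,\theta_t\nu_t\ge3\nu_t .
\]
Write $X_t-X_s=UY$, where $Y=g\int_s^te^{t'}\phi(h_{t'})\,dt'$ and $\|Y\|=d([s,t])$. Then
\[
\langle UY,x_\circ\rangle=\E Y\le\tfrac13\E\,x_\circ Y+o(1)\le\tfrac13\|Y\|+o(1).
\]
Hence $0\le\langle UY,z_s\rangle\le\frac12\|Y\|+o(1)$. The angle between $z_s$ and $z_t$ therefore satisfies $\omega(s,t)\ge\|Y\|/6-o(1)$. For every pair $(b,u)$ in the recursion, we obtain
\begin{equation}\label{turn}
b^2\omega(s,t)^2\ge c\,n(b,u)|t-s|-C\qquad(s,t\in B).
\end{equation}
For the last pair, whose train is empty, this holds because $n\le2$.

\paragraph{The cost is small.}
Consider a generation $(b,u)$, and let $n'=n(b',u/2)$. By Eq~\eqref{golden}, $n'M\ge2^\alpha n\ge\lceil n\rceil$. For $t$ in pulse $i$ and $s$ in pulse $j$, it follows that $n'|t-s|\ge(|i-j|-1)/M$. Apply Eq~\eqref{up}, and Eq~\eqref{turn} for $(b',u/2)$. Within $B$ and outside the layers, this pair of pulses contributes at most
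\[
C(b'/b)^2\exp\big(-|\vartheta_i^2-\vartheta_j^2|/16-c|i-j|/M\big)
\]
to the cost. Every block of $M$ consecutive indices contains each level once, so the sum of the exponentials over $j$ is bounded. The generation thus has cost at most
\[
Cn(b'/b)^2\le Cc_0u^2\le u^2/4 .
\]
Since $\sqrt Q$ is subadditive and $u$ halves at each step, the whole train has $\sqrt Q\le\frac18$ within $B$.

For the background, $p(\mu_t)\le C\bar b\,r_-$. Eqs~\eqref{up} and~\eqref{turn} bound its cost by
\[
Cg^2\bar b\,r_-/n(\bar b,\tfrac18)\le Cc_1/c_0\le\tfrac1{64}.
\]
Altogether, $\sqrt{Q(B)}\le\frac14+o(1)$. Lemma~\ref{path} now gives $d(B)\le C\vartheta_{\min}^{-\beta}+o(1)$, which is less than $0.01$ for small $c_0$. By maximality, $t_1=1$. Hence $\|x_1-x_\circ\|\le0.025/e<0.01$, which restores Eq~\eqref{inv}. The charging pulse adds at most $(e-1)/r_+\le\frac18$ to $\sqrt Q$. So $Q([0,1])\le\frac14$, and (b) follows.

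For (c), fix any $g>g_c$ and omit the train. Choose $r_-$ so small that $r_-/\psi_*\le10^{-3}$. Require also that $\nu\le2r_-$ and $\sigma\ge\frac12$ imply $\theta_t\ge\vartheta_{\min}$ and $g^2p(\mu_t)\le\frac1{64}$. The background then has cost at most $\frac1{64}$ directly, and the rest of the argument is unchanged. \qed

\begin{thebibliography}{99}
\bibitem{scs} Sompolinsky H, Crisanti A, Sommers HJ. Chaos in random neural networks. Phys Rev Lett. 1988;61:259.
\bibitem{molgedey} Molgedey L, Schuchhardt J, Schuster HG. Suppressing chaos in neural networks by noise. Phys Rev Lett. 1992;69:3717.
\bibitem{rajan} Rajan K, Abbott LF, Sompolinsky H. Stimulus-dependent suppression of chaos in recurrent neural networks. Phys Rev E. 2010;82:011903.
\bibitem{schuecker} Schuecker J, Goedeke S, Helias M. Optimal sequence memory in driven random networks. Phys Rev X. 2018;8:041029.
\bibitem{vvs} van Vreeswijk C, Sompolinsky H. Chaos in neuronal networks with balanced excitatory and inhibitory activity. Science. 1996;274:1724.
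\bibitem{kadmon} Kadmon J, Sompolinsky H. Transition to chaos in random neuronal networks. Phys Rev X. 2015;5:041030.
\bibitem{harish} Harish O, Hansel D. Asynchronous rate chaos in spiking neuronal circuits. PLoS Comput Biol. 2015;11:e1004266.
\bibitem{source} Engelken R, Ingrosso A, Khajeh R, Goedeke S, Abbott LF. Input correlations impede suppression of chaos and learning in balanced rate networks. arXiv:2201.09916. Journal version: PLoS Comput Biol. 2022;18:e1010590.
\bibitem{takasu} Takasu S, Aoyagi T. Suppression of chaos in a partially driven recurrent neural network. Phys Rev Research. 2024;6:013172.
\bibitem{culp} Culp J, Nicola W. Input driven synchronization of chaotic neural networks with analytically determined conditional Lyapunov exponents. arXiv:2406.06491.
\bibitem{clark} Clark DG. Lyapunov spectrum of random neural networks. arXiv:2610.12426.
\bibitem{meerkov} Meerkov SM. Principle of vibrational control: theory and applications. IEEE Trans Automat Control. 1980;25:755.
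\bibitem{price} Price R. A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans Inform Theory. 1958;4:69.
\bibitem{yang} Yang G. Tensor programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478.
\bibitem{hsv} Hutson V, Shen W, Vickers GT. Estimates for the principal spectrum point for certain time-dependent parabolic operators. Proc Amer Math Soc. 2001;129:1669.
\bibitem{jn} John F, Nirenberg L. On functions of bounded mean oscillation. Comm Pure Appl Math. 1961;14:415.
\end{thebibliography}
\end{document}
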